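# Hybrid XPath with Data is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathsf{HXPath_D}$ extends XPath with data comparisons by nominals and jumps to named nodes. Areces, Cassano and Fervari use a tableau calculus to argue that its satisfiability problem is PSpace-complete. We show that, for every signature with at least one accessibility relation and one data comparison, the problem is ExpTime-complete. Their statement is therefore equivalent to PSpace = ExpTime. The proof is short and uses no proof calculus. The lower bound is a direct translation from modal logic with a global assumption, and the upper bound combines type elimination with one gluing lemma. The same classification holds over forests and over trees, where infinite ones are allowed. We also give a satisfiable expression on which the tableau calculus does not terminate.

## 1. Introduction

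Query languages for semi-structured data must describe both the shape of a graph and the values stored in it. XPath does so with comparisons such as $\langle\alpha=_c\beta\rangle$, which says that some $\alpha$-path and some $\beta$-path from the current node end in nodes with the same $c$-value. Hybrid XPath with data, $\mathsf{HXPath_D}$, adds nominals $i$, which name single nodes, and a path step $@_i$, which jumps to the node named $i$.

The main complexity theorem of Areces, Cassano and Fervari [ACF25, Thm. 5.1], which extends [AFS17], states that satisfiability for $\mathsf{HXPath_D}$ is PSpace-complete. The same is stated for forests and trees [ACF25, Thm. 6.7]. The bound is plausible, since it holds for basic hybrid logic [ABM99] and for XPath with data comparisons and only the child axis [Fig12]. By other methods, Areces and Fervari [AF21] obtain a NExpTime upper bound over all models and an ExpSpace upper bound over trees.

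However, nominals and data interact. Let $W$ be the set of $a$-successors of the node named $i$, and consider at $w\in W$ the expression

$$\langle a =_c @_i\,a\,\psi?\rangle .$$

It says that a successor of $w$ shares its value with a member of $W$ satisfying $\psi$. Data values thus act as pointers. They can encode an arbitrary graph on $W$, and the expression is the modal diamond of that graph. A single box at $i$ then constrains all of $W$ at once.

**Contributions.** We do not give a simpler proof of the PSpace bound, because that bound is false unless PSpace = ExpTime. We give instead a short proof of the corrected statement, for the full language.

**Main Theorem.** *Suppose the signature has at least one relation symbol and one comparison symbol. Then satisfiability for $\mathsf{HXPath_D}$ is ExpTime-complete over all models, over forests, and over trees. Forests and trees may be infinite.*

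This recovers the decidability and PSpace-hardness claims of [ACF25], and improves the two upper bounds of [AF21]. The only result we import is the classical ExpTime-hardness of the modal logic K with a global assumption. Independently of any complexity assumption, we also refute the termination lemma of [ACF25].

Several ideas come from earlier work. Using one named node to see a whole structure is the spy-point technique of Blackburn and Seligman [BS95]. The closest lower bound we know is that of Benedikt, Fan and Geerts [BFG08], who prove ExpTime-hardness for non-recursive XPath with negation, data joins and the parent axis. The effect of root navigation on decidable XPath fragments is studied in [BLS19].

Our upper bound combines Németi's mosaic method (see [BdRV01, Ch. 6]) with Pratt's elimination procedure [Pra79]. As is usual in hybrid logic, every mosaic contains all named nodes. Tracking the data values reachable from each state of a path automaton is familiar from [Fig12]. The step specific to our problem is Lemma 3.6: mosaics need only agree on inclusions and intersections between these sets of values, and on which of them are singletons.

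**Organization.** Section 2 recalls the logic. Section 3 characterizes satisfiability by mosaics, which we call patches. Section 4 proves both complexity bounds and gives the non-terminating tableau. Section 5 treats forests and trees, and Section 6 concludes.

## 2. Preliminaries

The language and semantics are those of [ACF25]. Fix countably infinite sets $\mathsf{Prop}$ of propositional symbols and $\mathsf{Nom}$ of nominals. Fix also finite *non-empty* sets $\mathsf{Rel}$ of relation symbols and $\mathsf{Cmp}$ of comparison symbols. The symbol $\blacktriangle$ stands for $=$ or $\neq$.

**Definition 2.1.** Path expressions and node expressions are given by

$$\alpha,\beta ::= a\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta,$$

$$\varphi,\psi ::= p\mid i\mid\neg\varphi\mid\varphi\wedge\psi\mid i{:}\varphi\mid\langle a\rangle\varphi\mid\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle,$$

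where $p\in\mathsf{Prop}$, $i\in\mathsf{Nom}$, $a\in\mathsf{Rel}$ and $c\in\mathsf{Cmp}$. We call $a$, $@_i$ and $\varphi?$ *steps*, and $\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle$ a *comparison*. We write $[a]\varphi$ for $\neg\langle a\rangle\neg\varphi$.

**Definition 2.2.** A *model* is a tuple $\mathfrak M=(N,(R_a)_a,(\approx_c)_c,V,g)$. Here $N$ is a non-empty set, each $R_a$ is a binary relation on $N$, each $\approx_c$ is an equivalence relation on $N$, $V:\mathsf{Prop}\to2^N$, and $g:\mathsf{Nom}\to N$.

From a node $x$, the step $a$ *leads* to every $R_a$-successor, $@_i$ leads to $g(i)$, and $\varphi?$ leads to $x$ itself provided $x\models\varphi$. Concatenation and $\cup$ denote composition and union of relations. The Boolean connectives are classical, and:

- $x\models p$ iff $x\in V(p)$, and $x\models i$ iff $x=g(i)$;
- $x\models i{:}\varphi$ iff $g(i)\models\varphi$;
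- $x\models\langle a\rangle\varphi$ iff some $R_a$-successor of $x$ satisfies $\varphi$;
- $x\models\langle\alpha=_c\beta\rangle$ iff $\alpha$ and $\beta$ lead from $x$ to some $y$ and $z$, respectively, with $y\approx_c z$;
- $x\models\langle\alpha\neq_c\beta\rangle$ iff the same holds with $y\not\approx_c z$.

A node expression is *satisfiable* if it holds at some node of some model.

Since $\approx_c$ is reflexive, the following are valid for any $c$:

$$\langle a\rangle\psi\leftrightarrow\langle a\,\psi?=_c a\rangle,\qquad i{:}\psi\leftrightarrow\langle @_i\,\psi?=_c @_i\rangle .$$

Neither equivalence duplicates $\psi$, so rewriting with them increases length only linearly. For the upper bounds we therefore assume that node expressions are built from $p$, $i$, $\neg$, $\wedge$ and comparisons.

## 3. Patches for $\mathsf{HXPath_D}$

Fix such an expression $\varphi$ and a finite set $I$ of nominals containing those of $\varphi$. Let $\Sigma$ consist of $I$ and all node subexpressions of $\varphi$, including those inside tests. Put $n=|\varphi|+|I|$.

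### 3.1. Patches

We first draw each path expression as an acyclic diagram with one source and one sink. A step is a single arrow labelled with that step. Concatenation joins two diagrams in series, and union joins them in parallel.

For each $c$ and each side $\alpha$ of a $c$-comparison in $\Sigma$, take a separate copy of the diagram of $\alpha$. Call its source $\alpha_c$, and identify its sink with the symbol $c$. Let $Q$ be the set of all resulting vertices together with $\mathsf{Cmp}$. Then $|Q|=O(n)$, and no arrow leaves any $c\in\mathsf{Cmp}$.

**Definition 3.1.** A *labelled graph* is a tuple $(N,(R_a)_a,g,\lambda)$ with $R_a\subseteq N\times N$, $g:I\to N$ and $\lambda:N\to2^\Sigma$. Its *positions* are the pairs in $N\times Q$. There is a *move* from $(x,q)$ to $(y,r)$ if some arrow from $q$ to $r$ is labelled with

- $a$, where $xR_ay$; or
- $@_i$, where $y=g(i)$; or
- $\psi?$, where $y=x$ and $\psi\in\lambda(x)$.

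A *run* is a sequence of zero or more consecutive moves.

Suppose a model is labelled so that $\lambda$ records correctly where each test of $\alpha$ holds. By the construction of the diagrams,

$$\alpha\text{ leads from }x\text{ to }y\quad\text{iff}\quad\text{there is a run from }(x,\alpha_c)\text{ to }(y,c).\tag{1}$$

A patch is a finite piece of a prospective model. It attaches to each position $s$ a set $S(s)$, meant to contain the data values reachable from $s$, possibly through nodes outside the piece.

**Definition 3.2.** A *patch* is a finite labelled graph with a set $S(s)$ for each position $s$, such that the following hold for all nodes $x$.

- **(P1)** For $\neg\psi\in\Sigma$: $\neg\psi\in\lambda(x)$ iff $\psi\notin\lambda(x)$. For $\psi\wedge\chi\in\Sigma$: $\psi\wedge\chi\in\lambda(x)$ iff $\psi,\chi\in\lambda(x)$. For $i\in I$: $i\in\lambda(x)$ iff $x=g(i)$.
- **(P2)** $S(x,c)$ is a singleton for each $c\in\mathsf{Cmp}$. If there is a move from $s$ to $t$, then $S(t)\subseteq S(s)$.
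- **(P3)** If $\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle\in\Sigma$, and $d\mathrel\blacktriangle e$ for some $d\in S(x,\alpha_c)$ and $e\in S(x,\beta_c)$, then $\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle\in\lambda(x)$.

A node $x$ is *fulfilled* in the patch if, for every $\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle\in\lambda(x)$, the patch has runs from $(x,\alpha_c)$ to some $(y,c)$ and from $(x,\beta_c)$ to some $(z,c)$ with $S(y,c)\mathrel\blacktriangle S(z,c)$.

Put $m=(n+1)|Q|$. A patch is *small* if its nodes belong to $\{1,\dots,n+1\}$ and its sets are subsets of $\{1,\dots,4m^2\}$.

**Definition 3.3.** Given a node $x$ of a patch, write $x_*=x$ and $x_i=g(i)$ for $i\in I$. The *type* of $x$ records, for all $h,k\in I\cup\{*\}$ and $q,r\in Q$, the label $\lambda(x_h)$ and the truth values of

$$S(x_h,q)\subseteq S(x_k,r),\qquad S(x_h,q)\cap S(x_k,r)\neq\emptyset,\qquad |S(x_h,q)|=1.\tag{2}$$

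A set $\mathcal P$ of patches is *closed* if every node of every patch in $\mathcal P$ has the same type as a fulfilled node of some patch in $\mathcal P$. It is a *certificate* for $\varphi$ if, in addition, $\varphi$ belongs to a label in one of its patches.

### 3.2. Soundness

**Theorem 3.4.** *If $\varphi$ is satisfiable, it has a certificate consisting of small patches.*

*Proof.* Take a model of $\varphi$ and label each node with the members of $\Sigma$ true there. Writing $[y]_c$ for the $\approx_c$-class of $y$, put

$$S(s)=\{(c,[y]_c)\mid c\in\mathsf{Cmp}\text{ and there is a run from }s\text{ to }(y,c)\}.$$

By (1), this possibly infinite structure satisfies (P1)–(P3), and all its nodes are fulfilled.

For each node $x$, choose the two required runs for every comparison in $\lambda(x)$. Restrict the structure to $x$, the nodes in $g(I)$, and the nodes on these runs, leaving the sets $S(s)$ unchanged. This gives a patch $P_x$ in which $x$ is fulfilled. As the diagrams are acyclic, the chosen runs have at most $|\varphi|$ moves in total. So $P_x$ has at most $n+1$ nodes and at most $m$ positions.

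It remains to shrink the sets. For all positions $s,t$ of $P_x$, possibly equal, select an element of $S(s)\setminus S(t)$, an element of $S(s)\cap S(t)$, and two distinct elements of $S(s)$, whenever these exist. Intersect every set with the at most $4m^2$ selected elements. This preserves the truth values of all inclusion, intersection and singleton statements, as well as (P1)–(P3) and the fulfilment of $x$. After renaming, $P_x$ is small.

Every node $y$ of $P_x$ has the type it had in the whole structure. That is also its type in $P_y$, where it is fulfilled. Hence the patches $P_x$ form a certificate. ∎

### 3.3. Completeness

Let $\mathcal P$ be a certificate for $\varphi$. We arrange copies of its patches in a tree $T$, which may be infinite.

The root is a patch with $\varphi$ in some label, and all its nodes count as *new*. For each patch $P$ in $T$ and each new node $x$ of $P$, choose a patch in $\mathcal P$ with a fulfilled node $x'$ of the same type as $x$. Attach a copy of it as a child of $P$, renaming $x'_h$ to $x_h$ for all $h\in I\cup\{*\}$. This renaming is well defined and injective because, by (P1), $x_h=x_i$ iff $i\in\lambda(x_h)$. The other nodes of the copy receive fresh names and are its new nodes.

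By construction:

- **(T1)** All patches in $T$ have the same $g$, and the patches containing a given node form a connected part of $T$.
- **(T2)** Adjacent patches agree on the labels of their common nodes, and on the statements (2) about their common positions.
- **(T3)** Every node is fulfilled in some patch of $T$.

Write $S_P$ for the sets of a patch $P$. By (T1) and (T2), the label of a node does not depend on the patch. Neither does it depend on $P$ whether $S_P(s)$ is empty, or a singleton. We may thus speak of *non-empty* and *singleton* positions.

**Definition 3.5.** Let $\sqsubseteq$ be the transitive closure of the relation that holds between $s$ and $t$ when $S_P(s)\subseteq S_P(t)$ for some patch $P$ of $T$ containing both.

The next lemma shows that chains of inclusions through many patches never contradict any single patch.

**Lemma 3.6 (Gluing).** *Let $u$ be a singleton position.*

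*(a) If $u\sqsubseteq s$ and $s$ is a singleton position, then $s\sqsubseteq u$.*

*(b) If $u\sqsubseteq s$ and $u\sqsubseteq t$, where $s$ and $t$ are positions of one patch $P$, then $S_P(s)\cap S_P(t)\neq\emptyset$.*

*Proof.* (a) Take a chain of inclusions from $u$ to $s$. Reading it forwards, all its positions are non-empty. Reading it backwards, each inclusion is an equality of singletons, since a non-empty subset of a singleton equals it. So the chain can be reversed.

(b) Call a set $F$ of positions of $P$ a *filter* of $P$ if

- $s\in F$ and $S_P(s)\subseteq S_P(t)$ imply $t\in F$, and
- $S_P(s)\cap S_P(t)\neq\emptyset$ for all $s,t\in F$.

We choose a filter $F_P$ in every patch so that adjacent filters agree on common positions. Start at a patch $P_0$ containing $u$, with $F_{P_0}=\{t\mid S_{P_0}(u)\subseteq S_{P_0}(t)\}$, and work outwards along $T$. When passing from $P$ to a neighbour $P'$, put

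$$F_{P'}=\{t\mid S_{P'}(s)\subseteq S_{P'}(t)\text{ for some }s\in F_P\text{ that is also a position of }P'\}.$$

This set is upward closed. By (T2), any two common positions in $F_P$ have intersecting sets in $P'$, and supersets of these sets intersect too. So $F_{P'}$ is a filter. It contains every common position in $F_P$. Conversely, suppose a common position $t$ enters $F_{P'}$ because of $s$. Then $S_P(s)\subseteq S_P(t)$ by (T2), so $t\in F_P$.

By (T1), whether a position belongs to $F_P$ is now the same for all patches $P$ containing it. Since $u$ belongs to its filters and filters are upward closed, so does every position above $u$ in $\sqsubseteq$. The positions $s,t$ of the statement therefore lie in $F_P$, and their sets intersect. ∎

**Definition 3.7 (Extracted model).** The nodes and the relations $R_a$ of $\mathfrak M^T$ are the unions of those of the patches in $T$. The naming function extends $g$ arbitrarily, $V(p)=\{x\mid p\in\lambda(x)\}$, and

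$$x\approx_c y\quad\text{iff}\quad(x,c)\sqsubseteq(y,c).$$

The relation $\approx_c$ is reflexive and transitive, and it is symmetric by Lemma 3.6(a). So $\mathfrak M^T$ is a model. For nodes $y,z$ of one patch $P$ we have

$$y\approx_c z\quad\text{iff}\quad S_P(y,c)=S_P(z,c).\tag{3}$$

From right to left this is the definition. From left to right it is Lemma 3.6(b) with $u=s=(y,c)$ and $t=(z,c)$.

Every move of $\mathfrak M^T$ is a move of some patch, because each edge lies in a patch and each patch contains $g(I)$. Hence (P2) gives

$$t\sqsubseteq s\quad\text{whenever }\mathfrak M^T\text{ has a run from }s\text{ to }t.\tag{4}$$

**Theorem 3.8.** *For all $\psi\in\Sigma$ and all nodes $x$, we have $\mathfrak M^T,x\models\psi$ iff $\psi\in\lambda(x)$. In particular, if $\varphi$ has a certificate, then it is satisfiable.*

*Proof.* We use induction on $\psi$. The atomic and Boolean cases follow from the definition of $V$ and from (P1). Let $\psi=\langle\alpha\mathrel{\blacktriangle_c}\beta\rangle$. The induction hypothesis covers the tests of $\alpha$ and $\beta$, so (1) applies in $\mathfrak M^T$.

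Suppose $\psi\in\lambda(x)$. By (T3), $x$ is fulfilled in some patch. The two runs provided there are runs of $\mathfrak M^T$, and (1) and (3) give $x\models\psi$.

Conversely, suppose $x\models\psi$, with endpoints $y$ and $z$. Let $P$ be a patch containing $x$, and put $s=(x,\alpha_c)$ and $t=(x,\beta_c)$. By (1) and (4), $(y,c)\sqsubseteq s$ and $(z,c)\sqsubseteq t$.

- **($\blacktriangle$ is $=$.)** Here $(y,c)\sqsubseteq(z,c)\sqsubseteq t$. By Lemma 3.6(b), $S_P(s)$ and $S_P(t)$ intersect. So $\psi\in\lambda(x)$ by (P3).
- **($\blacktriangle$ is $\neq$.)** Both $S_P(s)$ and $S_P(t)$ are non-empty, by Lemma 3.6(b). If $\psi\notin\lambda(x)$, then (P3) forces them to be the same singleton. Lemma 3.6(a) then gives $(z,c)\sqsubseteq t\sqsubseteq s\sqsubseteq(y,c)$, contradicting $y\not\approx_c z$. ∎

## 4. Complexity of the Satisfiability Problem

### 4.1. Upper bound

**Theorem 4.1.** *Satisfiability for $\mathsf{HXPath_D}$ is in ExpTime.*

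*Proof.* Let $I$ be the set of nominals of $\varphi$. A small patch has a description of polynomial length. Conditions (P1)–(P3), types and fulfilment can all be computed from it in polynomial time.

List all small patches. Repeatedly delete a patch if one of its nodes has a type that no fulfilled node of a remaining patch has. This takes exponential time. The surviving set is closed, and no member of a closed set of small patches is ever deleted. By Theorems 3.4 and 3.8, $\varphi$ is satisfiable iff it belongs to a label of a surviving patch. ∎

### 4.2. Lower bound

We use the following classical result on global consequence in K. It goes back to Fischer and Ladner [FL79]; see [Spa93, CL94].

**Fact 4.2.** *It is ExpTime-hard to decide, given formulas $\chi,\xi$ of basic modal logic with one diamond, whether some Kripke model satisfies $\chi$ at every world and $\xi$ at some world. If such a model exists, then a finite one exists.*

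**Theorem 4.3.** *Satisfiability for $\mathsf{HXPath_D}$ is ExpTime-hard, already with one nominal, one relation symbol and one comparison symbol. This holds over every class of models containing the finite trees of height at most two.*

*Proof.* Let the translation $\psi\mapsto\psi^\circ$ fix propositional symbols, commute with the Boolean connectives, and satisfy

$$(\Diamond\psi)^\circ=\langle a=_c @_i\,a\,\psi^\circ?\rangle .$$

Given $\chi$ and $\xi$, form the expression of linear size

$$\Phi=i\wedge[a]\chi^\circ\wedge\langle a\rangle\xi^\circ .$$

A model $\mathfrak M$ in which $g(i)$ has an $a$-successor determines a Kripke model $K(\mathfrak M)=(W,R,V|_W)$. Its worlds are the $a$-successors of $g(i)$, and

$$wRv\quad\text{iff}\quad wR_az\text{ and }z\approx_c v\text{ for some }z .$$

For $w\in W$, the expression $(\Diamond\psi)^\circ$ says exactly that some $R$-successor of $w$ satisfies $\psi^\circ$. By induction, $\mathfrak M,w\models\psi^\circ$ iff $K(\mathfrak M),w\models\psi$. Thus $\Phi$ holds at $g(i)$ iff $K(\mathfrak M)$ satisfies $\chi$ everywhere and $\xi$ somewhere.

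It remains to show that every finite Kripke model $(W,R,V)$ equals $K(\mathfrak M)$ for a finite tree $\mathfrak M$ of height at most two. Take a root named $i$ whose $a$-children are the worlds of $W$, with their valuation. For each pair $(w,v)\in R$, give $w$ an $a$-child $z_{wv}$. Let the root be alone in its $\approx_c$-class, and let the other classes be $\{v\}\cup\{z_{wv}\mid wRv\}$ for $v\in W$. The relation of $K(\mathfrak M)$ is then $R$. ∎

**Corollary 4.4.** *Satisfiability for $\mathsf{HXPath_D}$ is ExpTime-complete. It is PSpace-complete if and only if PSpace = ExpTime.*

**Remark 4.5.** Over the class of all models, hardness needs neither $@_i$ nor $i{:}\psi$. Replace $@_i$ by $a\,i?$ and add the conjunct $[a]\langle a\rangle i$ to $\Phi$. Given this conjunct, $a\,i?$ and $@_i$ have the same meaning on $W$. In the model built above, add an $a$-edge from each world to the root. This leaves $K(\mathfrak M)$ unchanged, since the root is alone in its class.

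### 4.3. A non-terminating tableau

We now locate the error in the argument for the PSpace bound. This subsection uses the rules of [ACF25, Section 3], and nothing else depends on it. In that calculus nominals are natural numbers, and a new nominal is larger than all earlier ones.

**Proposition 4.6.** *Let $\theta=\langle a=_c@_0a\rangle$. The expression $0{:}\langle a\rangle p\wedge0{:}\neg\langle a\rangle\neg\theta$ is satisfiable, but no tableau for it has a finite saturated branch.*

*Proof.* A single node with an $a$-loop and with $p$ true satisfies the expression.

By the rules $(\wedge)$, (nom) and $(\Diamond)$, a saturated branch contains $0{:}\neg\langle a\rangle\neg\theta$ and an accessibility constraint $0{:}\langle a\rangle j$. For every such constraint, it also contains the following.

| Expressions | Rules |
|---|---|
| $j{:}\theta$ | $(\neg\Diamond)$, $(\neg\neg)$ |
| $\langle@_ja=_c@_j@_0a\rangle$ | $(\mathrm{int}_1)$ |
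| $j{:}\langle a\rangle k$ and $\langle@_k=_c@_j@_0a\rangle$, with $k>j$ | (child) |
| $\langle@_0a=_c@_k\rangle$ | $(\mathrm{com}_1)$, $(@)$ |
| $0{:}\langle a\rangle l$ and $\langle@_l=_c@_k\rangle$, with $l>k$ | (child) |

The last line gives another accessibility constraint at $0$, with $l>j$. So there are infinitely many. ∎

This refutes the claim that all tableaux are finite [ACF25, Lemma 4.9]. The faulty step is in Lemma 4.5 of that article, which bounds the number of successors generated at a nominal by the number of expressions recorded there. For $\langle@_0a=_c@_k\rangle$, only the left path $a$ is recorded at $0$, whereas (child) fires once for each $k$.

## 5. Forest and Tree Models

A model is a *forest* if $\bigcup_aR_a$ is the parent–child relation of a disjoint union of rooted trees. It is a *tree* if there is just one root. Infinite depth and branching are allowed. Over trees we ask for satisfaction at the root. Satisfiability at an arbitrary node of a tree is the same as satisfiability over forests, since a new unnamed root can be placed above any forest.

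Replace $\varphi$ by $i_0\wedge\varphi$, with $i_0$ fresh. Let $\ell$ be its length and $I_0$ its set of nominals. Call the nodes in $g(I_0)$ *named*; the interpretation of other nominals is irrelevant. The only obstacle to unravelling a model into a forest is that named nodes cannot be duplicated, so we fix their ancestors in advance.

**Definition 5.1.** A *skeleton* is a finite forest $(B,(R^B_a)_a)$ with a map $g:I_0\to B$. A model or patch *extends* it if it contains $B$, agrees with $g$, and, for each $a$, its $a$-edges ending in $B$ are exactly those of $R^B_a$.

**Lemma 5.2.** *The expression $\varphi$ is satisfiable over forests iff it is satisfiable in some model extending a skeleton with at most $\ell^2(\ell+1)$ nodes. The same holds over trees, using only skeletons that are trees with root $g(i_0)$.*

*Proof.* ($\Rightarrow$) Take a forest satisfying $\varphi$. Let $\delta(x)$ be the distance to $x$ from its nearest named ancestor, counting $x$ itself, or $\infty$ if there is none. Keep only the nodes with $\delta\le\ell$. If a kept node loses its parent but has a kept proper ancestor, make it a child of the nearest such ancestor $w$, using any relation symbol. A child of $w$ was dropped, so $\delta(w)=\ell$. Hence nodes with $\delta<\ell$ have exactly their old successors. The result is a forest, and it is a tree with root $g(i_0)$ if the original was.

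In the original forest, an edge increases $\delta$ by at most one, and a jump to a named node resets it to zero. Consider a subexpression of $\varphi$ with $j$ occurrences of relation symbols, and a node $x$ with $\delta(x)+j\le\ell$. Simultaneous induction shows the following.

- A node expression has the same truth value at $x$ in both models.
- A path expression leads from $x$ to the same nodes $y$ in both models, and these satisfy $\delta(y)\le\delta(x)+j$.

So $\varphi$ still holds at $g(i_0)$.

Let $B$ consist of the named nodes and their kept ancestors. It is closed under parents in the new forest, which therefore extends the skeleton induced on $B$. Each $x\in B$ is determined by a named node at or below it, the nearest named node at or above it, and $\delta(x)$. Thus $|B|\le\ell^2(\ell+1)$.

($\Leftarrow$) Let $\mathfrak M$ satisfy $\varphi$ and extend a skeleton $B$. We unravel it outside $B$. The new nodes are the paths $x_0a_1x_1\cdots a_kx_k$ of $\mathfrak M$ with $x_0\in B$ and $x_1,\dots,x_k\notin B$, where paths of length zero are identified with the nodes of $B$. Keep the edges and names of $B$, and add an $a$-edge from each path $\pi$ to each new node of the form $\pi ay$. This is a forest with the same roots as $B$. Pull back $V$ and each $\approx_c$ along the map $f$ that sends a path to its last node.

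No edge of $\mathfrak M$ enters $B$ from outside. So $f$ maps the $a$-successors of $\pi$ onto the $a$-successors of $f(\pi)$. Moreover, each named node is its own only preimage. By simultaneous induction on the subexpressions of $\varphi$, we have $\pi\models\psi$ iff $f(\pi)\models\psi$, and $f$ maps the $\alpha$-endpoints from $\pi$ onto those from $f(\pi)$. Hence $\varphi$ holds at $g(i_0)$. ∎

**Theorem 5.3.** *Satisfiability for $\mathsf{HXPath_D}$ is ExpTime-complete over forests and over trees, where infinite ones are allowed.*

*Proof.* Hardness follows from Theorem 4.3, whose trees satisfy $\Phi$ at the root.

For membership, try each of the exponentially many skeletons $B$ of Lemma 5.2. Let $I$ consist of $I_0$ and one fresh nominal for each node of $B$, and extend $g$ accordingly. Run the elimination procedure of Theorem 4.1 on only those small patches that, up to renaming, extend $B$ with this $g$. The nominals determine the renaming on $B$, so this condition can be checked in polynomial time.

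If a model of $\varphi$ extends $B$, then so do the patches cut from it in Theorem 3.4, since their graphs are induced subgraphs containing $B$. Conversely, if all patches of a certificate extend $B$, then so does their union $\mathfrak M^T$. The procedure therefore decides in exponential time whether $\varphi$ has a model extending $B$. ∎

Corollary 4.4 and Theorem 5.3 together prove the Main Theorem.

## 6. Final Remarks

One nominal and one data comparison let a tree of height two encode any Kripke model together with a global assumption. For this reason the PSpace bounds of [ACF25] fail unless PSpace = ExpTime. Exponential time suffices because pieces of a model can be glued whenever they agree on polynomially many facts about their sets of data values.

Two matters are not settled here. For *finite* trees we have proved only the lower bound, since the extracted model may be infinite. Also, Proposition 4.6 concerns termination alone, and says nothing against the soundness or completeness of the calculus of [ACF25] or of its extensions. The types of Definition 3.3 may be a useful starting point for a blocking condition that makes that calculus terminate.

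## References

[ABM99] C. Areces, P. Blackburn, and M. Marx. A road-map on complexity for hybrid logics. In *CSL 1999*, LNCS 1683, pages 307–321. Springer, 1999.

[ACF25] C. Areces, V. Cassano, and R. Fervari. Data-aware hybrid tableaux. *Logical Methods in Computer Science*, 21(4:26), 2025. arXiv:2406.12090. Numbering refers to the journal version.

[AF21] C. Areces and R. Fervari. Axiomatizing hybrid XPath with data. *Logical Methods in Computer Science*, 17(3:5), 2021. arXiv:2004.00124.

[AFS17] C. Areces, R. Fervari, and N. Seiler. Tableaux for hybrid XPath with data. In *EPIA 2017*, LNCS 10423, pages 611–623. Springer, 2017.

[BdRV01] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[BFG08] M. Benedikt, W. Fan, and F. Geerts. XPath satisfiability in the presence of DTDs. *Journal of the ACM*, 55(2), 2008.

[BLS19] D. Baelde, A. Lick, and S. Schmitz. Decidable XPath fragments in the real world. In *PODS 2019*. ACM, 2019.

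[BS95] P. Blackburn and J. Seligman. Hybrid languages. *Journal of Logic, Language and Information*, 4(3):251–272, 1995.

[CL94] C.-C. Chen and I-P. Lin. The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. In *LFCS 1994*, LNCS 813, pages 69–80. Springer, 1994.

[Fig12] D. Figueira. Decidability of downward XPath. *ACM Transactions on Computational Logic*, 13(4):34, 2012.

[FL79] M. Fischer and R. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18(2):194–211, 1979.

[Pra79] V. Pratt. Models of program logics. In *FOCS 1979*, pages 115–122. IEEE, 1979.

[Spa93] E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
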